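# On the Universal Transfer Learning Distance: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mahmud's theory of universal transfer learning measures the relatedness of two tasks by the length of the shortest program that converts each into the other. Its main theorem states that this length is $\max\{K(x|y),K(y|x)\}$ up to an additive constant. We give a short proof of the full theorem, and of its extension to $m$ tasks, for the self-delimiting machines that Mahmud specifies. For the wider and more usual class of prefix machines the statement is false. This was shown by Bauwens, who also proved that it holds for strings of length $n$ at distance at least $1.01\log n$. We give short direct proofs of both facts, and lower the threshold to $\log n+3\log\log n$.

## 1 Introduction

A learner that reuses earlier tasks needs a measure of how closely two tasks are related. Mahmud (2009) represents tasks by strings and uses two quantities of Bennett et al. (1998). One is the length $E_0(x,y)$ of the shortest program that maps $x$ to $y$ and $y$ to $x$. The other is $E_1(x,y)=\max\{K(x|y),K(y|x)\}$. Bennett et al. proved that they agree up to a logarithmic term. Theorem 3.10 of Mahmud (2009) asserts that they agree up to a constant. We take this as that paper's main theorem, since it justifies the definition of the transfer learning distance and is the principal technical result.

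Its truth depends on a convention. Mahmud requires programs to be self-delimiting, with a single Kraft inequality over all programs, and his proof parses a program without knowing its input. Under this literal reading the theorem is true. The usual definition of prefix complexity lets the end of a program depend on the input. For that definition Bauwens (2020a,b) showed that the theorem is false, with a gap of $\Omega(\log\log n)$ on strings of length $n$. He also showed that equality is restored for such strings when $E_1\ge 1.01\log n$. His proofs proceed through two-player games. For plain complexity the equality holds, by greedy coloring (Vitányi, 2017; Bauwens, 2020b, Theorem 2.3).

In this paper we treat both conventions. In Sect. 3 we prove Mahmud's theorem under the literal one, for all pairs of strings. The original proof builds a palette of colors out of the programs discovered so far, checks that the palette is large enough at every moment, and designs a padded code from which the color and the complexity bound can be parsed. We need none of these steps. We retain the greedy placement of pairs, which goes back to Bennett et al., but open new bins whenever they are needed. One sum then shows that all the bins can be given short names.

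In Sect. 4 we prove Bauwens's two theorems for the usual convention. For the positive theorem, the idea of reserving pseudo-random regions of the code space for particular program lengths is his. What we believe to be new is a veto rule that always places a pair at the first attempt. Its analysis needs only the sizes of intersections of two and three regions. Our proof of the negative theorem is a condensed form of the strategy of Bauwens, as simplified by Shen. The stars, the increasing weights and the gradual fragmentation of the code space are theirs. In Sect. 5 we record what the two conventions imply for Mahmud's optimal priors.

## 2 Preliminaries

Let $\mathcal B=\{0,1\}$, and let $\mathcal A\supseteq\mathcal B$ be a finite alphabet. The length of $x$ is $l(x)$, and logarithms are binary. The relations $\stackrel{+}{\le}$, $\stackrel{+}{\ge}$ and $\stackrel{+}{=}$ hold up to an additive constant. Two words are *incomparable* if neither is a prefix of the other. A set of pairwise incomparable words is *prefix-free*.

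**Definition 2.1** *A machine is a partial computable function $V:\mathcal B^*\times\mathcal A^*\to\mathcal A^*$. Let $P_x$ be the set of $p$ for which $V(p,x)$ is defined. We call $V$*

1. *a **prefix machine** if every $P_x$ is prefix-free;*
2. ***self-delimiting** if its whole set of programs, $\bigcup_xP_x$, is prefix-free.*

*A member $U$ of either class is **universal** if for every $V$ in that class there is a word $w$ with $U(wp,x)=V(p,x)$ for all $p,x$.*

Both classes have universal members. To obtain one, let $U(1^e0p,x)$ dovetail all computations of the $e$-th machine, discard each result that would violate the prefix condition together with results already kept, and return the result for $(p,x)$ if it is kept.

We will use the following standard form of the Kraft–Chaitin construction (Chaitin, 1975; Li and Vitányi, 1997).

**Lemma 2.2** *Let $b,k_1,k_2,\dots$ be natural numbers with $\sum_i2^{-k_i}\le2^b$. As the $k_i$ arrive, we can effectively assign them pairwise incomparable binary names of lengths $k_i+b+1$.*

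**PROOF.** Lay half-open intervals of lengths $2^{-k_i-b}$ end to end in $[0,1)$. Each contains a dyadic interval of half its length. Use the binary address of the first such interval as the name. $\square$

The only result we use without proof is Chernoff's bound, and only in Sect. 4.2. It says that a binomial random variable with mean $\lambda$ lies outside $[\lambda/2,2\lambda]$ with probability at most $2e^{-\lambda/8}$ (Mitzenmacher and Upfal, 2005, Chap. 4).

## 3 Universal Transfer Learning Distances

### 3.1 The Distance for Two Tasks

**Definition 3.1** *For a reference machine $U$ and $x,y\in\mathcal A^*$, let*

$$
\begin{aligned}
K(y|x)&:=\min\{l(p):U(p,x)=y\},\\
E_0(x,y)&:=\min\{l(p):U(p,x)=y,\ U(p,y)=x\},\\
E_1(x,y)&:=\max\{K(x|y),K(y|x)\}.
\end{aligned}
$$

Clearly $E_1\le E_0$, and the relation $E_1(x,y)\le k$ is computably enumerable. For the rest of this section $U$ is a universal self-delimiting machine. The following is Theorem 3.10 of Mahmud (2009).

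**Theorem 3.2** *For all $x,y\in\mathcal A^*$, $\;E_0(x,y)\stackrel{+}{=}E_1(x,y)$.*

### 3.2 Proof of Theorem 3.2

**PROOF.** Let $N_k$ be the number of programs of $U$ of length at most $k$. By the Kraft inequality,

$$
\sum_kN_k2^{-k}=\sum_p\sum_{k\ge l(p)}2^{-k}=2\sum_p2^{-l(p)}\le2. \tag{3.1}
$$

Enumerate without repetition all $(\{x,y\},k)$ with $E_1(x,y)\le k$. Put the pair $\{x,y\}$ into the first bin marked $k$ in which neither $x$ nor $y$ occurs, opening a new bin marked $k$ if there is none.

For a given $k$ a string has at most $N_k$ partners, so at most $2N_k$ bins are ever marked $k$. By (3.1), the sum of $2^{-k}$ over all bins is at most $4$. Lemma 2.2 therefore gives each bin, as it is opened, a name of length $k+3$.

Let $V(p,z)$ run this process until $z$ appears in a bin named $p$, and then output the partner of $z$ in that bin. The names form a prefix-free set, so $V$ is self-delimiting. The name of the bin marked $E_1(x,y)$ that contains $\{x,y\}$ maps $x$ to $y$ and $y$ to $x$. By universality, $E_0(x,y)\stackrel{+}{\le}E_1(x,y)$. $\square$

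The numbers $N_k$ occur only in the analysis, so the machine never has to compute or approximate them.

### 3.3 The Distance for $m$ Tasks

Fix $m\ge2$, and let $X$ be a multiset of $m$ strings. Lists are encoded by a standard computable tupling function.

**Definition 3.3** *$E_0^m(X)$ is the least length of a program which, given any $j$ with $0<j<m$ and any list of $j$ members of $X$, outputs a list of the remaining members. $E_1^m(X)$ is the maximum of $E_1(x,y)$ over all $x\in X$ and all orderings $y$ of the remaining members.*

The following is Theorem 3.14 of Mahmud (2009). As there, the constant may depend on $m$.

**Theorem 3.4** $E_0^m(X)\stackrel{+}{=}E_1^m(X)$.

### 3.4 Proof of Theorem 3.4

**PROOF.** A program witnessing $E_0^m(X)$ recovers any member from any ordering of the others. It also recovers the others from that member in some order, which one of $(m-1)!$ fixed machines changes to any desired order. Hence $E_1^m\stackrel{+}{\le}E_0^m$.

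For the converse, fill bins as before using all $(X,k)$ with $E_1^m(X)\le k$, keeping the multisets in each bin disjoint. Such an $X$ is determined by any one member together with a program of length at most $k$. So each string lies in at most $N_k$ of them, and at most $mN_k$ bins are marked $k$. By (3.1) and Lemma 2.2, these bins receive names of length $k+\lceil\log m\rceil+2$. Given a name and a list, the machine waits for the multiset in that bin which contains the first entry of the list. It removes the listed members and outputs the rest. $\square$

## 4 The Distance for General Prefix Machines

### 4.1 Statement of the Results

In this section $U$ is a universal prefix machine. The Kraft inequality now holds only for each input separately, so (3.1) is no longer available.

**Theorem 4.1** *For $n\ge2$ and $x,y\in\mathcal A^n$,*

$$E_0(x,y)\stackrel{+}{\le}\max\{E_1(x,y),\ \log n+3\log\log n\}.$$

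*In particular, $E_0(x,y)\stackrel{+}{=}E_1(x,y)$ whenever $E_1(x,y)\ge\log n+3\log\log n$.*

**Theorem 4.2** *For every sufficiently large $n$ there are $x,y\in\mathcal B^n$ with*

$$E_0(x,y)-E_1(x,y)\stackrel{+}{\ge}\log\log n-\log\log\log n.$$

These correspond to Theorems 1.1 and 1.2 of Bauwens (2020b).

### 4.2 Proof of Theorem 4.1

We first treat one range of program lengths.

**Lemma 4.3** *Let $h=h(n)=O(n)$ be a computable function with positive integer values. Then $E_0(x,y)\stackrel{+}{\le}k$ for all $n\ge2$, all $x,y\in\mathcal A^n$ and all integers $k$ such that*

$$E_1(x,y)\le k\quad\text{and}\quad\log(nh^3)\le k\le h. \tag{4.1}$$

**PROOF.** The case $x=y$ is trivial. Put $r:=8h$ and $s:=\lceil\log(nh^3)\rceil+c$, where $c\ge10$ is a sufficiently large integer constant.

*Regions.* For each $x\in\mathcal A^n$ we partition $\mathcal B^s$ into regions numbered $1,\dots,r$, in such a way that

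- any two regions belonging to different strings share at least $2^s/(2r^2)$ words;
- any three regions belonging to three different strings share at most $2\cdot2^s/r^3$ words.

To see that this is possible, assign each word to a random region, independently for all words and all $x$. There are $2^{O(n)}$ conditions, each concerning a binomial variable with mean at least $2^s/r^3\ge2^{c-9}n$. For large $c$, Chernoff's bound shows that all of them hold with positive probability. We find such partitions from $n$ by exhaustive search.

*Batches.* Enumerate without repetition the *edges* $(\{x,y\},k)$ that satisfy (4.1) and $x\ne y$. Give each the weight $2^{-k}$. The total weight at $x$ is at most $2\sum_y2^{-K(y|x)}\le2$.

Separately for each $k$, cut the edges arriving at $x$ into consecutive batches of size $\lceil2^k/h\rceil<2^{k+1}/h$. A full batch weighs at least $1/h$, so $x$ has at most $2h$ full batches and at most $h$ unfinished ones. We can therefore give each batch at $x$ its own region of $x$ when the batch is opened.

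An edge now has a region at each endpoint. Its *list* consists of the binary words of length $k+c$ whose first $s$ bits lie in both regions. Write $M:=2^{k+c}$. The list has at least $M/(2r^2)\ge2h$ words. Two edges in one batch at $x$ have different other endpoints, so their lists share at most $2M/r^3$ words. Edges in different batches at $x$ have disjoint lists.

*The veto rule.* Each edge will take one word from its list. Call an edge *crowded at $x$* if, when it arrives, at least half of its list has already been taken by edges at $x$.

A batch at $x$ contains fewer than $h$ edges crowded at $x$. Otherwise, by inclusion–exclusion over $h$ of their lists, the batch would have taken at least

$$
h\cdot\frac{M}{4r^2}-\frac{h^2}{2}\cdot\frac{2M}{r^3}=\frac{M}{512h}\ge\frac{2^{k+1}}h
$$

words, which is more than it has edges.

When an edge arrives, each endpoint $x$ vetoes words as follows.

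- If the edge is not crowded at $x$, then $x$ vetoes all words taken by edges at $x$.
- If the edge is crowded at $x$, then $x$ vetoes only the words taken by edges crowded at $x$.

In either case $x$ vetoes less than half of the list. The edge takes the first word on its list that neither endpoint vetoes.

*The machine.* At any $x$ a word is taken at most twice, once by a crowded edge and once by an uncrowded one. So a new edge shares its word with at most one earlier edge at each endpoint. Append to its word the first two-bit suffix that these edges have not used, and call the result the *name* of the edge.

Names within a batch are distinct and have equal length. Names in different batches at $x$ differ within their first $s$ bits. Hence the names at each $x$ form a prefix-free set. Let $V(p,x)$ run the construction for $n=l(x)$, wait for an edge at $x$ named $p$, and output its other endpoint. This is a prefix machine, and the edge $(\{x,y\},k)$ has a name of length $k+c+2$ that exchanges $x$ and $y$. $\square$

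**PROOF.** [Proof of Theorem 4.1] Choose an integer $a$ such that $E_1(x,y)\le an$ for all $n\ge2$ and $x,y\in\mathcal A^n$. Put $h_1:=an$ and $h_2:=\lceil\log(nh_1^3)\rceil$. Since finitely many $n$ can be absorbed in the constant, we may assume $h_2\le h_1$.

If $E_1(x,y)\ge h_2$, apply Lemma 4.3 with $h_1$ and $k=E_1(x,y)$. Otherwise apply it with $h_2$ and

$$k=\max\{E_1(x,y),\lceil\log(nh_2^3)\rceil\}\le h_2.$$

The theorem follows because $\log(nh_2^3)\stackrel{+}{=}\log n+3\log\log n$. $\square$

### 4.3 Proof of Theorem 4.2

**PROOF.** For an integer $c\ge0$ put $g:=2c+3$ and $T:=g2^{c+2}$. Given a large $n$, take the largest $c$ with $4^T\le n$. Then $c\stackrel{+}{\ge}\log\log n-\log\log\log n$.

*The construction.* Call a string in $\mathcal B^n$ a *leaf* if it begins with $0$, and a *center* otherwise. We enumerate weighted edges between leaves and centers, and label them. We maintain a set $X$ of leaves and a set $S$ of labels, each of which occurs at every leaf in $X$. Initially $X$ contains all leaves and $S$ is empty. A word is *spoiled* if it is a prefix of a member of $S$, equality included.

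There are $2^{c+2}$ phases, one for each of $u=T,T-g,\dots,g$ in this order. Write $t:=u-g$. A phase consists of rounds of the following form.

1. Split $X$ into groups of size $2^{u-c}$. Join each group to its own unused center by edges of weight $2^{c-u}$.
2. For each new edge, wait for a program of length at most $u$ that exchanges its endpoints. Pad this program with zeros to length $u$ to obtain the label of the edge.
3. Call a label *popular* if at least $2^{-u-1}|X|$ leaves received it in this round. If some popular label has an unspoiled prefix of length $t$, add the first such label to $S$, shrink $X$ to the first $2^{-u-1}|X|$ leaves that received it, and begin another round. Otherwise end the phase.

*There are enough vertices.* Every round of a phase except the last spoils a new word of length $t$. So the phase has at most $2^{t+1}$ rounds, and adds weight at most $2^{t+1+c-u}=2^{-c-2}$ at each leaf. The total weight at a leaf is therefore at most $1$. A used center has weight exactly $1$, and there are as many centers as leaves, so the centers never run out.

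There are fewer than $2^T$ rounds in all, and each lowers $\log|X|$ by an integer not exceeding $T+1$. Since $\log|X|$ starts at $n-1\ge4^T-1$, the size of $X$ remains a power of two that is at least $2^{T+1}$. Thus the splitting and shrinking are always possible.

*It suffices that some wait never ends.* The construction is computable from the length of any vertex, and the weight at each vertex is at most $1$. Applying Lemma 2.2 at each vertex separately gives a prefix machine which shows that $E_1(x,y)\stackrel{+}{\le}u-c$ for every edge $\{x,y\}$ of phase $u$. If the wait for this edge never ends, then $E_0(x,y)>u$ and the theorem follows.

*Some wait never ends.* Suppose otherwise. Labels of different edges at one vertex are incomparable, because they extend programs that give different outputs on that vertex.

Consider the last round of a phase. A label occurs at most once at each center, so at most $2^{c-u}|X|$ leaves receive it. Unpopular labels account for at most half of $X$. Hence at least $2^{u-c-1}$ labels are popular. None of them is spoiled, since each occurs at a leaf that already carries all of $S$.

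Since the phase ends, every popular label has a spoiled prefix of length $t$. So does every spoiled word of length $u$. Let $d(j)$ be the fraction of words of length $j$ that are spoiled. At the end of the phase we then have

$$d(u-g)\ge d(u)+2^{-c-1}.$$

Spoiled words stay spoiled, so after all $2^{c+2}$ phases $d(0)\ge2$. This is impossible. $\square$

## 5 Universal Bayesian Transfer Learning

Let $\mathcal V'$ be an enumerable set of strings representing tasks, and let $\varphi$ encode previously learned tasks. A *transfer scheme* is a lower semicomputable function $W(\mu|\varphi)\ge0$ with $\sum_{\mu\in\mathcal V'}W(\mu|\varphi)\le1$ for every $\varphi$. It is *distance based* if it is a function of some symmetric $D(\mu,\varphi)$.

Mahmud compares schemes by their error bounds $-\ln W(\mu|\varphi)$. His Theorem 4.6, on the optimality of the priors $2^{-K(\mu|\varphi)}$ and $2^{-E_1(\mu,\varphi)}$, thus concerns the inequalities

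$$K(\mu|\varphi)\stackrel{+}{\le}-\log W(\mu|\varphi), \tag{5.1}$$

$$E_1(\mu,\varphi)\stackrel{+}{\le}-\log W(\mu|\varphi). \tag{5.2}$$

They follow from the textbook proof of the coding theorem (Li and Vitányi, 1997). We repeat that argument to show where the convention matters.

**Theorem 5.1** *Let $W$ be a transfer scheme.*

1. *For a universal prefix machine, (5.1) holds uniformly in $\mu$ and $\varphi$. If $W$ is distance based, (5.2) holds uniformly in $\mu,\varphi\in\mathcal V'$.*
2. *For a universal machine of either class, both inequalities hold with a constant that may depend on $\varphi$.*

**PROOF.** Given $\varphi$, enumerate the pairs $(\mu,k)$ with $2^{-k}<W(\mu|\varphi)$. Their weights $2^{-k}$ sum to at most $2$, so Lemma 2.2 gives them names of length $k+2$. The least $k$ listed with $\mu$ is at most $1-\log W(\mu|\varphi)$. Decoding these names on input $\varphi$ is a prefix machine, which proves (5.1). In the distance based case $W(\mu|\varphi)=W(\varphi|\mu)$ on $\mathcal V'$, so two applications of (5.1) give (5.2).

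For fixed $\varphi$, the same names define a self-delimiting machine that ignores its input. Also $K(\varphi|\mu)=O(1)$. This proves part 2. $\square$

For self-delimiting machines the dependence on $\varphi$ cannot be removed. Let $\mathcal V'$ be infinite, and let $W(\cdot|\varphi)$ be uniform on its first $2^{l(\varphi)}$ members. If (5.1) held with one integer constant $c$, then $N_{n+c}\ge2^n$ for every $n$, contradicting (3.1).

## 6 Discussion

For self-delimiting machines, Mahmud's main theorem and its $m$-task version follow from greedy packing and the single sum (3.1). For general prefix machines the unrestricted theorem cannot be proved, by Theorem 4.2. There we proved equality for strings of length $n$ at distance at least $\log n+3\log\log n$. We have not treated unequal lengths or $m$ tasks under that convention; Bauwens (2020b) has results on both.

The choice of convention also matters for transfer learning. Self-delimiting machines give $E_0\stackrel{+}{=}E_1$ for all tasks. General prefix machines give a prior that is optimal uniformly in the previous tasks. Neither class gives both.
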